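# A SHORT PROOF OF THE EXTENDED EULER LAGRANGE CONDITION FOR PROBLEMS WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Vinter and Zheng established the extended Euler Lagrange, Weierstrass and transversality conditions for $W^{1,1}$ local minimizers of state constrained problems governed by a differential inclusion. The velocity sets are closed, possibly unbounded and nonconvex, and satisfy a Lipschitz condition whose modulus is integrable in time and may grow linearly with the velocity. The cost is locally Lipschitz, and the state constraint function is upper semicontinuous and Lipschitz in the state. We give a direct proof of their theorem under the same hypotheses. Ekeland's principle is applied to the square root of a sum of squared constraint violations. The normalized violations are approximate multipliers, and a single passage to the limit completes the proof. No maximum principle, necessary condition for Bolza problems, exact penalization or existence theorem for trajectories is used.

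## 1. INTRODUCTION

This paper concerns first order necessary conditions for the problem

$$
\text{(P)}\qquad
\begin{aligned}
&\text{Minimize } g(x(0),x(1)) \text{ over } x\in W^{1,1}([0,1];\mathbb R^n) \text{ such that}\\
&\dot x(t)\in F(t,x(t))\ \text{ a.e.},\qquad (x(0),x(1))\in C,\\
&h(t,x(t))\le 0\ \text{ for all } t\in[0,1].
\end{aligned}
$$

Along a minimizer $\bar x$, the extended Euler Lagrange condition and the Weierstrass condition read

$$
\dot p(t)\in \operatorname{co}\{\eta:(\eta,q(t))\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\},\qquad
q(t)\cdot\dot{\bar x}(t)=\max_{v\in F(t,\bar x(t))}q(t)\cdot v.
$$

Here $q$ is the adjoint arc $p$ plus a term of bounded variation which accounts for the state constraint. Conditions of this kind were developed by Loewen and Rockafellar [14], Mordukhovich [16], Ioffe and Rockafellar [12], Ioffe [8], and Vinter and Zheng [19], among others. For (P), with $F$ nonconvex and unbounded, they form the main theorem of Vinter and Zheng [20], restated as Theorem 4 below.

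The proof in [20] has two layers.

1) Necessary conditions are obtained for a state constrained Bolza problem. This requires a decoupling, Ekeland's principle, a refinement of the nonsmooth maximum principle with state constraints, and two passages to the limit.

2) Problem (P) is reduced to Bolza problems through Ioffe's alternative. Either a penalty is exact, or a further use of Ekeland's principle and a third passage to the limit produce abnormal multipliers.

Later treatments include the books [18], [2], Clarke's stratified conditions [6] and their state constrained version [1], and Ioffe's papers [9], [11]. Several of these allow weaker hypotheses on $F$, which we do not address. The most economical earlier route known to us is Ioffe's (see [9] and his account of the method in [10]). It too has two layers: a reduction to unconstrained problems by the alternative, and necessary conditions for a nonsmooth Bolza functional whose off-integral term is defined on the space of continuous functions.

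Our aim is to prove Theorem 4 without either layer. We lower the optimal cost slightly, so that no arc near $\bar x$ meets all the requirements, and measure the failure of an arc by the square root of a sum of squares. At a point given by Ekeland's principle this quantity is positive. Dividing the individual violations by it gives multipliers whose squares sum to one. Two explicit variations then give the adjoint equation and the Weierstrass inequality, each by expanding a square. Varied arcs need not satisfy any constraint, so they never have to be corrected to trajectories. The remaining issue is that the multipliers might vanish in the limit. This is excluded by one pointwise inequality, (4) below, obtained from a velocity dependent weight in the distance to the graph of $F$.

Most of the devices have a history. A root of a sum of squares with a shifted cost goes back to Mordukhovich's metric approximations [15]. Shifted costs are combined with Ekeland's principle in Clarke [4], and in root-sum-of-squares form in Li and Yong [13]. Quadratic decoupling of the state comes from Clarke [5] and from [12], [19]. Rapid switching between two velocities is the classical tool of relaxation theory, and related variations are used in [10] and [13]. What is offered here is the way they are combined. The dynamics enter the sum of squares through the weighted distance (2), and the switching is performed with its mean subtracted, so that it does not disturb the endpoint and state constraint terms.

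We end this section with notation. $B$ is the closed Euclidean unit ball, $d_A$ is the distance to $A$, and $\|\cdot\|$ is the supremum norm of a function or the mass of a nonnegative measure. We put $\|x\|_{W^{1,1}}=|x(0)|+\|\dot x\|_{L^1}$. A $W^{1,1}$ *local minimizer* is a feasible arc which is optimal among the feasible arcs in some $W^{1,1}$ ball about it. $\mathcal L$ and $\mathcal B$ denote Lebesgue and Borel $\sigma$-algebras. Integrals with no indicated domain or measure are Lebesgue integrals over $[0,1]$.

**Definition 1.** Let $A\subset\mathbb R^m$ be closed near $a\in A$. A vector $\xi$ is a *regular normal* at $a$ if $\xi\cdot(a'-a)\le o(|a'-a|)$ for $a'\in A$. The *limiting normal cone* $N_A(a)$ consists of all limits of regular normals at points $a_i\to a$ of $A$.

**Definition 2.** The *limiting subdifferential* of $f$ at $a$ is $\partial f(a):=\{\xi:(\xi,-1)\in N_{\operatorname{epi}f}(a,f(a))\}$. For the state constraint function we put

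$$
\partial_x^>h(t,x):=\operatorname{co}\{\lim_i\xi_i:\ (t_i,x_i)\to(t,x),\ h(t_i,x_i)>0,\ \xi_i\in\partial_xh(t_i,x_i)\}.
$$

## 2. SOME STANDARD FACTS

Besides textbook measure theory and functional analysis (the Hahn–Banach and Riesz theorems, and weak compactness), we use only the following.

**(F1)** *Ekeland's principle* [7]. Let $(X,d)$ be a complete metric space, let $J:X\to[0,+\infty]$ be lower semicontinuous, and let $J(x_0)\le\alpha^2$ with $\alpha>0$. Then there is $x_*$ with $d(x_*,x_0)\le\alpha$, $J(x_*)\le\alpha^2$, and $J(x)\ge J(x_*)-\alpha d(x,x_*)$ for all $x\in X$.

**(F2)** *Measurable selection* [3, Thms. III.22, III.23]. If $\Gamma\subset[0,1]\times\mathbb R^m$ is $\mathcal L\times\mathcal B$ measurable, then its projection on $[0,1]$ is Lebesgue measurable. On that projection there is a measurable function $z$ with $(t,z(t))\in\Gamma$.

**(F3)** *Normals in $\mathbb R^m$* [17, Chs. 6, 8, 9]. For closed $A$, the map $a\mapsto N_A(a)$ has closed graph. If a $C^1$ function $f$ attains its minimum over $A$ at $a$, then $-\nabla f(a)\in N_A(a)$. If $f$ is Lipschitz near $a\in A$ and $(\zeta,-\lambda)$ is a limiting normal to $\operatorname{epi}f\cap(A\times\mathbb R)$ at $(a,f(a))$, then $\lambda\ge0$ and $\zeta\in\lambda\partial f(a)+N_A(a)$.

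**(F4)** *Mean value inequality.* If $f$ is Lipschitz near a segment $[a,b]\subset\mathbb R^m$, then $f(b)-f(a)\le\xi\cdot(b-a)$ for some $c\in[a,b]$ and $\xi\in\partial f(c)$. This follows from Lebourg's theorem [4, Thm. 2.3.7], since Clarke's generalized gradient is $\operatorname{co}\partial f$. Subgradients are bounded in norm by the Lipschitz constant.

The two convex hulls in the necessary conditions arise from the next lemma, which is also well known.

**Lemma 3.** (a) *Let $\eta_i\to\eta$ weakly in $L^1([0,1];\mathbb R^n)$, with all $|\eta_i|$ bounded by one integrable function. Then, for a.e. $t$, $\eta(t)$ lies in the convex hull of the cluster points of $\{\eta_i(t)\}$.*

(b) *Let $\pi$ be a finite nonnegative measure carried by a compact set $K\subset[0,1]\times\mathbb R^n$, and let $\mu$ be its first marginal. There is a $\mu$-integrable $\gamma$ such that $\gamma(t)\in\operatorname{co}\{\xi:(t,\xi)\in K\}$ $\mu$-a.e. and $\int_E\gamma\,d\mu=\int_{E\times\mathbb R^n}\xi\,d\pi$ for all Borel sets $E$.*

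*Proof.* A point $a$ lies in the convex hull of a nonempty compact set $A$ if $c\cdot a\le\max_{\xi\in A}c\cdot\xi$ for every $c\in\mathbb Q^n$. It therefore suffices to check this inequality almost everywhere for a fixed $c$.

In (a), Fatou's lemma gives $\int_Ec\cdot\eta\le\int_E\limsup_ic\cdot\eta_i$ for every measurable $E$. Hence $c\cdot\eta(t)\le\limsup_ic\cdot\eta_i(t)$ a.e., which is the required inequality.

In (b), the Radon–Nikodym theorem defines $\gamma$. The function $\sigma(t)=\max\{c\cdot\xi:(t,\xi)\in K\}$ is bounded and upper semicontinuous on the projection of $K$, which carries $\mu$. For Borel subsets $E$ of this projection, $\int_Ec\cdot\gamma\,d\mu\le\int_E\sigma\,d\mu$. Hence $c\cdot\gamma\le\sigma$ $\mu$-a.e. $\square$

## 3. PROBLEMS WITH DYNAMIC, ENDPOINT AND STATE CONSTRAINTS

**Theorem 4** (Vinter and Zheng [20, Thm. 4]). *Suppose that $\bar x$ is a $W^{1,1}$ local minimizer for* (P), *and that the following hold for some $\epsilon>0$.*

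- (G1) *$g$ is Lipschitz near $(\bar x(0),\bar x(1))$, and $C$ is closed.*
- (G2) *$F$ has nonempty values and an $\mathcal L\times\mathcal B\times\mathcal B$ measurable graph, and $\operatorname{Gr}F(t,\cdot)$ is closed for a.e. $t$. There are $k\in L^1$ and $\beta\ge0$ such that, for a.e. $t$, all $N\ge0$ and all $x,x'\in\bar x(t)+\epsilon B$,*
$$F(t,x')\cap(\dot{\bar x}(t)+NB)\subset F(t,x)+(k(t)+\beta N)|x'-x|B.$$
- (G3) *On the tube $\{(t,x):t\in[0,1],\ |x-\bar x(t)|\le\epsilon\}$, the function $h$ is upper semicontinuous, and Lipschitz in $x$ with a constant $k_h$ independent of $t$.*

*Then there are $p\in W^{1,1}$, $\lambda\ge0$, a nonnegative measure $\mu$ and a $\mu$-integrable function $\gamma$ such that, with $q(t):=p(t)+\int_{[0,t)}\gamma\,d\mu$,*

- (i) $\lambda+\|p\|+\|\mu\|=1$,
- (ii) $\dot p(t)\in\operatorname{co}\{\eta:(\eta,q(t))\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}$ *a.e.,*
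- (iii) $\big(p(0),-p(1)-\int_{[0,1]}\gamma\,d\mu\big)\in\lambda\partial g(\bar x(0),\bar x(1))+N_C(\bar x(0),\bar x(1))$,
- (iv) $q(t)\cdot\dot{\bar x}(t)\ge q(t)\cdot v$ *for all $v\in F(t,\bar x(t))$, a.e.,*
- (v) $\gamma(t)\in\partial_x^>h(t,\bar x(t))$ *$\mu$-a.e., and* $\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\}$.

**Comments.** (1) Closedness of $C$ is tacit in [20], where normal cones are defined only for closed sets.

(2) In [20], $F$ is a closed valued, $\mathcal L\times\mathcal B$ measurable multifunction. Its graph is then measurable, being the zero set of $d_{F(t,x)}(v)$, which is measurable in $(t,x)$ and continuous in $v$. So the hypotheses of [20] imply those above.

For convex valued $F$, the same conditions are derived in [20] under local hypotheses, by a second penalization argument. They can instead be deduced from Theorem 4.

**Theorem 5** (cf. [20, Thm. 5]). *Let $F$ be convex valued. Theorem 4 remains true if the inclusion in* (G2) *is replaced by either of the following, required for a.e. $t$ and all $x,x'\in\bar x(t)+\epsilon B$, with $k\in L^1$ positive.*

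- (G2)′ $F(t,x')\cap(\dot{\bar x}(t)+\epsilon k(t)B)\subset F(t,x)+k(t)|x-x'|B$.
- (G2)″ $F(t,x')\cap(\dot{\bar x}(t)+\epsilon B)\subset F(t,x)+k(t)|x-x'|B$, *and* $d_{F(t,x)}(\dot{\bar x}(t))\le\bar K|x-\bar x(t)|$ *for a constant $\bar K>0$.*

We have made the positivity of $k$ explicit; the proof in [20] takes $k\ge1$. The statement there also includes a Hamiltonian inclusion, obtained from (ii) by quoting the pointwise dualization theorem of [8]. We do not reprove that implication.

## 4. PROOF OF THEOREM 4

Replace $F(t,x)$ by $F(t,\bar x(t)+x)-\dot{\bar x}(t)$, and translate $g$, $C$ and $h$ accordingly. We may then assume that $\bar x\equiv0$ and $g(0,0)=0$. After changing the data on a null set of times, we may also assume that (G2) and $0\in F(t,0)$ hold for every $t$.

Replace $k$ by $2\max\{k,1\}$ and $\beta$ by $2\beta$. Then reduce $\epsilon$ so that $\epsilon\le1$, $2\beta\epsilon\le1$, $g$ is Lipschitz on $\epsilon B\times\epsilon B$, and $0$ is optimal among the feasible arcs in

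$$X:=\{x:\|x\|_{W^{1,1}}\le\epsilon\}.$$

Put

$$
G(t):=\{(w,v):|w|\le\epsilon,\ v\in F(t,w)\},\qquad \kappa(t,v):=\big(k(t)^2+\beta^2|v|^2\big)^{1/2}.
$$

The function $\kappa(t,\cdot)$ is smooth, $\beta$-Lipschitz and at least $1$. Because the constants were doubled, it dominates the original modulus in (G2) with $N=|v|$. Thus

$$
d_{F(t,w')}(v)\le\kappa(t,v)|w'-w|\qquad\text{for }(w,v)\in G(t),\ |w'|\le\epsilon. \tag{1}
$$

We measure violation of the dynamics by

$$
L(t,x,u):=\min_{(w,v)\in G(t)}\big\{\kappa(t,v)|x-w|^2+|u-v|^2\big\}, \tag{2}
$$

and call a minimizing $(w,v)$ a *nearest pair* to $(x,u)$.

**Lemma 6.** (a) *Nearest pairs exist, and $L(t,\cdot,\cdot)$ is lower semicontinuous and vanishes exactly on $G(t)$. For $x\in X$, the function $L(t,x(t),\dot x(t))$ is measurable, and nearest pairs to $(x(t),\dot x(t))$ can be chosen measurably.*

(b) *If $|x|\le\epsilon$ and $(w,v)$ is a nearest pair to $(x,u)$, then*

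$$
\big(\kappa(t,v)(x-w),\,u-v\big)\in N_{G(t)}(w,v)+\{0\}\times\tfrac{\beta}{2}|x-w|^2B, \tag{3}
$$

$$
|x-w|\le2|u-v|. \tag{4}
$$

*Proof.* (a) The expression in braces is continuous in $(x,u,w,v)$ and is at least $|x-w|^2+|u-v|^2$. The set $G(t)$ is closed and contains $(0,0)$. So nearest pairs exist, they stay bounded when $(x,u)$ does, and the zero set of $L(t,\cdot,\cdot)$ is $G(t)$. Taking convergent subsequences of nearest pairs gives lower semicontinuity.

Each set $\{t:L(t,x(t),\dot x(t))<c\}$ is the projection of an $\mathcal L\times\mathcal B$ measurable set, and so is measurable by (F2). The nearest pairs therefore have a measurable graph, and (F2) supplies a selection.

(b) The negative gradient in $(w,v)$ of the expression in braces belongs to $N_{G(t)}(w,v)$. Since $|\nabla_v\kappa|\le\beta$, this gives (3).

For (4), write $\kappa=\kappa(t,v)$, $a=|x-w|$ and $b=|u-v|$, and assume $a>0$. For $0<\theta<1$, the point $w'=w+\theta(x-w)$ lies in $\epsilon B$. By (1), there is $v'\in F(t,w')$ with $|v'-v|\le\theta\kappa a$. Comparing $(w,v)$ with $(w',v')$ gives

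$$
\kappa a^2+b^2\le\kappa(1+\theta\beta a)(1-\theta)^2a^2+(b+\theta\kappa a)^2.
$$

Equality holds at $\theta=0$, so the derivative of the right side there is nonnegative. That is, $(2-\beta a)a\le2b$. Since $\beta a\le2\beta\epsilon\le1$, (4) follows. $\square$

### Step 1. Approximate multipliers

Define the closed set $S$ and the functional $V$ on $X$ by

$$
S:=\{(c,r):c\in C\cap(\epsilon B\times\epsilon B),\ r\ge g(c)\},\qquad V(x):=\max\{0,\ \max_th(t,x(t))\}.
$$

By (G3), the maximum over $t$ is attained and $V$ is $k_h$-Lipschitz for the supremum norm. For $i\ge1$, let $\alpha_i=4^{-i}\epsilon$ and

$$
J_i(x):=\Big(\int L(t,x,\dot x)+d_S\big(x(0),x(1),-\alpha_i^2\big)^2+V(x)^2\Big)^{1/2}.
$$

By Lemma 6 and Fatou's lemma, $J_i:X\to[0,+\infty]$ is lower semicontinuous. Clearly $J_i(0)\le\alpha_i^2$. Moreover $J_i$ has no zero, since a zero would be a feasible arc in $X$ with negative cost.

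By (F1), there is $x_i$ with $\|x_i\|_{W^{1,1}}\le\alpha_i$ and $0<r_i:=J_i(x_i)\le\alpha_i^2$ such that

$$
J_i(x)^2\ge r_i^2+2r_i(J_i(x)-r_i)\ge r_i^2-2r_i\alpha_i\|x-x_i\|_{W^{1,1}}\qquad\text{for all }x\in X. \tag{5}
$$

Choose measurable nearest pairs $(w_i(t),v_i(t))$ to $(x_i(t),\dot x_i(t))$, and a point $s_i\in S$ nearest to $(x_i(0),x_i(1),-\alpha_i^2)$. Write $\kappa_i(t)=\kappa(t,v_i(t))$. The approximate multipliers are

$$
\eta_i:=\frac{\kappa_i(x_i-w_i)}{r_i},\qquad q_i:=\frac{\dot x_i-v_i}{r_i},\qquad m_i:=\frac{V(x_i)}{r_i},
$$

$$
(\zeta_i,-\lambda_i):=\frac{(x_i(0),x_i(1),-\alpha_i^2)-s_i}{r_i}\in N_S(s_i),
$$

where $\zeta_i=(\zeta_i^0,\zeta_i^1)\in\mathbb R^n\times\mathbb R^n$. We also need the error term $e_i:=\beta|x_i-w_i|^2/(2r_i)$. The definition of $r_i$ says that

$$
\int\Big(\frac{|\eta_i|^2}{\kappa_i}+|q_i|^2\Big)+|\zeta_i|^2+\lambda_i^2+m_i^2=1, \tag{6}
$$

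and Lemma 6(b) gives

$$
(\eta_i,q_i)\in N_{G(t)}(w_i,v_i)+\{0\}\times e_iB,\qquad|\eta_i|\le2\kappa_i|q_i|\qquad\text{a.e.} \tag{7}
$$

Both $x_i-w_i$ and $\dot x_i-v_i$ have $L^2$ norm at most $r_i\le\alpha_i$. Hence $\|w_i\|_{L^1}\le2\alpha_i$, $\|v_i\|_{L^1}\le2\alpha_i$ and $\|e_i\|_{L^1}\le\beta\alpha_i$. Since $\sum_i\alpha_i<\infty$,

$$
w_i,\,v_i,\,e_i\to0\ \text{ a.e.},\qquad\kappa_i\le\kappa^*:=k+\beta\sum_j|v_j|\in L^1. \tag{8}
$$

By (6) and the Cauchy–Schwarz inequality, $\|\eta_i\|_{L^1}\le\|\kappa^*\|_{L^1}^{1/2}$. Note also that $s_i\to0$.

### Step 2. The adjoint equation

Let $K_i$ be the closure of

$$
\{(t,\xi):\ \xi\in\partial_xh(t,x)\text{ for some }x\in2\alpha_iB\text{ with }h(t,x)>0\}.
$$

These are decreasing compact subsets of $[0,1]\times k_hB$.

Fix $i$ and a Lipschitz arc $y$. Suppose first that $m_i>0$. Let $\theta>0$ be so small that $\theta\|y\|_{W^{1,1}}\le\alpha_i$ and $2k_h\theta\|y\|<V(x_i)$. Then, for some $t$,

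$$V(x_i+\theta y)=h(t,x_i(t)+\theta y(t))>k_h\theta\|y\|.$$

So $h(t,\cdot)$ is positive on the segment from $x_i(t)$ to $x_i(t)+\theta y(t)$, which lies in $2\alpha_iB$. By (F4) and $h(t,x_i(t))\le V(x_i)$, the set $K_i$ is nonempty and

$$
0\le V(x_i+\theta y)\le V(x_i)+\theta\sigma_i(y),\qquad\sigma_i(y):=\max_{(s,\xi)\in K_i}\xi\cdot y(s).
$$

If $m_i=0$, then $V(x_i+\theta y)^2=O(\theta^2)$, and we put $\sigma_i=0$.

Bound the other two terms of $J_i(x_i+\theta y)^2$ by keeping $(w_i,v_i)$ and $s_i$ as competitors. Expanding the squares gives

$$
J_i(x_i+\theta y)^2\le r_i^2+2\theta r_i\big(\ell_i(y)+m_i\sigma_i(y)\big)+O(\theta^2),
$$

where $\ell_i(y):=\int(\eta_i\cdot y+q_i\cdot\dot y)+\zeta_i\cdot(y(0),y(1))$. Compare this with (5) and let $\theta\downarrow0$:

$$
-\ell_i(y)\le m_i\sigma_i(y)+\alpha_i|y(0)|+\alpha_i\|\dot y\|_{L^1}.
$$

Identify $y$ with the element $\big((s,\xi)\mapsto\xi\cdot y(s),\ y(0),\ \dot y\big)$ of $C(K_i)\times\mathbb R^n\times L^1$, omitting the first factor if $m_i=0$. By the Hahn–Banach theorem, $-\ell_i$ extends to a linear functional on this product which is dominated by

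$$(f,a,u)\mapsto m_i\max f+\alpha_i|a|+\alpha_i\|u\|_{L^1}.$$

On the first factor the extension is positive (test with $f\le0$) and has mass $m_i$ (test with $f=\pm1$). So there are a nonnegative measure $\pi_i$ on $K_i$ of mass $m_i$, a vector $a_i\in\alpha_iB$ and a measurable function $b_i:[0,1]\to\alpha_iB$ such that

$$
\ell_i(y)+\int_{K_i}\xi\cdot y(s)\,d\pi_i+a_i\cdot y(0)+\int b_i\cdot\dot y=0
$$

for all Lipschitz $y$. Put

$$\nu_i(E):=\int_{E\times\mathbb R^n}\xi\,d\pi_i,\qquad p_i(t):=\zeta_i^0+a_i+\int_0^t\eta_i.$$

Substitute $y(s)=y(1)-\int_s^1\dot y$ and use Fubini's theorem. Since $\dot y\in L^\infty$ and $y(1)\in\mathbb R^n$ are arbitrary,

$$
q_i(t)+b_i(t)=p_i(t)+\nu_i([0,t))\ \text{ a.e.},\qquad\zeta_i^1=-p_i(1)-\nu_i([0,1]). \tag{9}
$$

### Step 3. The Weierstrass inequality

We claim that, for each $i$ and a.e. $t$,

$$
q_i(t)\cdot(u-v_i(t))\le(2\alpha_i+e_i(t))\,|u-v_i(t)|\qquad\text{for all }u\in F(t,w_i(t)). \tag{10}
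$$

Take $z\in L^\infty$ with $v_i(t)+z(t)\in F(t,w_i(t))$ a.e., and $\theta\in(0,1)$ with $2\theta\|z\|_{L^1}<\alpha_i$. Let $\chi_j$ be the characteristic function of $\{t:jt-\lfloor jt\rfloor<\theta\}$. Then $\chi_j\to\theta$ weakly\* in $L^\infty$ as $j\to\infty$. The arcs

$$
y_j(t):=\int_0^t(\chi_j-\theta)z
$$

are equi-Lipschitz and tend to $0$ pointwise, hence uniformly. Also

$$\|y_j\|_{W^{1,1}}\le\int(\chi_j+\theta)|z|\to2\theta\|z\|_{L^1},$$

so $x_i+y_j\in X$ for large $j$.

Using the competitor $(w_i,v_i+\chi_jz)\in G(t)$ in (2), we obtain

$$
L(t,x_i+y_j,\dot x_i+\dot y_j)\le(\kappa_i+\beta\chi_j|z|)\,|x_i+y_j-w_i|^2+|\dot x_i-v_i-\theta z|^2.
$$

The other two terms of $J_i^2$ are continuous under uniform convergence. Therefore

$$
\limsup_jJ_i(x_i+y_j)^2\le r_i^2+2\theta r_i\int\big(e_i|z|-q_i\cdot z\big)+\theta^2\int|z|^2.
$$

By (5), the left side is at least $r_i^2-4\theta r_i\alpha_i\|z\|_{L^1}$. Cancel $r_i^2$, divide by $2\theta r_i$ and let $\theta\downarrow0$:

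$$
\int q_i\cdot z\le\int(2\alpha_i+e_i)|z|. \tag{11}
$$

Suppose that (10) fails on a set which is not null. By (F2), this set is measurable and a violating $u(t)$ can be selected measurably on it. Take $z=u-v_i$ on a subset of positive measure where this difference is bounded, and $z=0$ elsewhere. This contradicts (11), and (10) is proved.

### Step 4. Passage to the limit

The norms $\|\eta_i\|_{L^1}$ are bounded, $|\zeta_i|\le1$, and $|\nu_i(E)|\le k_h$ for all $E$. By (9), the $q_i$ are thus bounded in $L^\infty$. By (7) and (8), the $|\eta_i|$ are then bounded by a fixed multiple of $\kappa^*$. Along a subsequence,

$$
\eta_i\to\eta\ \text{ weakly in }L^1,\qquad\pi_i\to\pi\ \text{ weakly}^*,\qquad(\zeta_i,\lambda_i)\to(\zeta,\lambda).
$$

Hence $p_i(t)\to p(t):=\zeta^0+\int_0^t\eta$ for every $t$. We now verify the five conditions.

*Condition* (v). The measure $\pi$ is carried by $K:=\bigcap_iK_i$. By Definition 2,

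$$\operatorname{co}\{\xi:(t,\xi)\in K\}=\partial_x^>h(t,0).$$

If $(t,\xi)\in K$, upper semicontinuity gives $h(t,0)\ge0$, and feasibility then gives $h(t,0)=0$. Since the projection of $K$ is compact, the $\mu$ and $\gamma$ of Lemma 3(b) satisfy (v).

Define $q$ as in the theorem. Weak\* convergence gives $m_i\to\|\mu\|$ and $\nu_i([0,1])\to\int_{[0,1]}\gamma\,d\mu$. It also gives $\nu_i([0,t))\to\int_{[0,t)}\gamma\,d\mu$ whenever $t$ is not one of the countably many atoms of $\mu$. So (9) yields

$$
q_i\to q\ \text{ a.e.},\qquad\zeta=\Big(p(0),\,-p(1)-\int_{[0,1]}\gamma\,d\mu\Big). \tag{12}
$$

*Condition* (iii). Since $s_i\to0$, we have $(\zeta,-\lambda)\in N_S(0)$. Near $0$, the set $S$ coincides with $\operatorname{epi}g\cap(C\times\mathbb R)$. Now (F3) and (12) give $\lambda\ge0$ and (iii).

*Condition* (ii). By (7), (8) and (12), for a.e. $t$ every cluster point $\eta'$ of $\{\eta_i(t)\}$ satisfies

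$$(\eta',q(t))\in N_{G(t)}(0,0)=N_{\operatorname{Gr}F(t,\cdot)}(0,0).$$

Since $\dot p=\eta$, Lemma 3(a) gives (ii).

*Condition* (iv). Fix $t$ outside the exceptional null sets in (8), (10) and (12), and let $u\in F(t,0)$. By (1), there are $u_i\in F(t,w_i(t))$ with $u_i\to u$. Inserting $u_i$ in (10) and passing to the limit gives $q(t)\cdot u\le0$.

*Condition* (i). By (6), (7) and (8),

$$
1\le\int(4\kappa^*+1)|q_i|^2+|\zeta_i|^2+\lambda_i^2+m_i^2.
$$

Dominated convergence gives

$$
1\le\int(4\kappa^*+1)|q|^2+|\zeta|^2+\lambda^2+\|\mu\|^2.
$$

If $\lambda$, $p$ and $\mu$ all vanished, so would $q$ and $\zeta$, contradicting this inequality. We may therefore divide $(\lambda,p,\mu)$ by $\lambda+\|p\|+\|\mu\|$. This preserves (ii)–(v) and gives (i). Q.E.D.

## 5. PROOF OF THEOREM 5

We truncate $F$, a familiar device for convex valued multifunctions (cf. [14] and [17, Ch. 9]). Again take $\bar x\equiv0$. Under (G2)′, put $\rho(t)=\epsilon k(t)$ and $\epsilon'=\epsilon/2$. Under (G2)″, put $\rho(t)=\epsilon$ and $\epsilon'=\min\{\epsilon,\epsilon/(2\bar K)\}$. In both cases $F(t,x)$ meets $(\rho(t)/2)B$ whenever $|x|\le\epsilon'$. We disregard the null set of times at which the hypotheses fail.

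Let $P$ be the projection onto $\epsilon'B$, and set

$$
\tilde F(t,x):=F(t,Px)\cap\rho(t)B.
$$

Take $x,x'\in\epsilon'B$ and $v\in\tilde F(t,x')$, and write $\rho=\rho(t)$ and $\delta=k(t)|x-x'|$. There are $u,u_0\in F(t,x)$ with $|u-v|\le\delta$ and $|u_0|\le\rho/2$. By convexity, $u':=(\rho u+2\delta u_0)/(\rho+2\delta)$ belongs to $F(t,x)$, and

$$
|u'|\le\frac{\rho(\rho+\delta)+\delta\rho}{\rho+2\delta}=\rho,\qquad|u'-v|\le\frac{\rho\delta+3\delta\rho}{\rho+2\delta}\le4\delta.
$$

Thus $\tilde F$ satisfies (G2), with $\epsilon'$, $4k$ and $\beta=0$. Since $\tilde F(t,x)\subset F(t,x)$ for $|x|\le\epsilon'$, the arc $0$ remains a $W^{1,1}$ local minimizer when $\tilde F$ replaces $F$.

Apply Theorem 4 to $\tilde F$. Conditions (i), (iii) and (v) do not involve the dynamics. Condition (ii) holds for $F$, because the graphs of $F(t,\cdot)$ and $\tilde F(t,\cdot)$ agree near $(0,0)$. Finally, if $v\in F(t,0)$, then $\theta v\in\tilde F(t,0)$ for small $\theta>0$, so (iv) holds for $F$ as well. Q.E.D.
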